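# The price of self-healing: a width–time lower bound for smooth single-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized network of width $n$ carries a Monte Carlo error of size $n^{-1/2}$. Rotskoff and Vanden-Eijnden argued that training heals this error to $n^{-\xi}$, for any $\xi<1$, once the training time is large compared with $\log n$. We determine the time that is required. We treat gradient flow on the population loss for single-layer networks in the mean-field scaling, with smooth bounded units that span an infinite-dimensional space and a regular, light-tailed initial density. For every such kernel, every such density and every target, guaranteeing error $n^{-\xi}$, $\frac12<\xi<1$, for all widths at least $n$ by time $n^\beta$ requires $\beta\ge2\xi-1$. For every such kernel, some target and density make this exponent sharp. The result follows from a law for the fluctuations. Suppose the mean-field flow settles, as it does when its error is integrable in time. Then the variance in the central limit theorem is at most $t^{-1+o(1)}$, and it is at least $t^{-1-o(1)}$ along a sequence of times. At those times the loss is at least $n^{-o(1)}/(nt)$ with high probability, provided $t\le n^{1-\gamma}$ for a fixed $\gamma>0$. This bound extends to the diffusion model of stochastic gradient descent with small noise.

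## 1 Introduction

The parameters of a wide neural network can be viewed as interacting particles, whose distribution follows a deterministic flow as the width $n$ grows [1, 3, 4]. At any fixed time, the network differs from its limit by Gaussian fluctuations of size $n^{-1/2}$ [1, 5, 6]. Independent sampling from an ideal parameter distribution would give the same accuracy.

Rotskoff and Vanden-Eijnden proposed that training does much better. According to [1, Prop. 3.3], in the form given in their supplement, the error is $o(n^{-\xi})$ for every $\xi<1$ at all times much longer than $\log n$; see also [2]. Their formal argument rests on the positive definiteness of the operator that damps the fluctuations. This operator has no spectral gap, and it changes during training. We ask how fast the healing can be in the most favorable problem, measuring the error in the norm of the loss.

**A lower bound for every problem**—Under the assumptions below, no choice of kernel, target or initial density guarantees error $n^{-\xi}$, for all widths at least $n$, by time $n^\beta$ with $\beta<2\xi-1$ (Proposition 3.3). In terms of exponents, training $n$ units for time $t<n$ gives no better guarantee than the Monte Carlo rate for $nt$ units.

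**The exponent of self-healing**—When the mean-field flow settles, the variance $V(t)$ of the limiting fluctuations satisfies $\limsup_{t\to\infty}\log V(t)/\log t=-1$, whatever the kernel and the dimension (Proposition 3.1). We transfer this law to finite networks for times up to $n^{1-\gamma}$ (Propositions 3.2 and 4.1). In particular, the logarithmic time scale of [1] fails for every $\xi>\frac12$ in every problem that settles.

**Earlier work**—Chen et al. [6] proved that the time-averaged variance tends to zero for an empirical loss $\ell$ with $\int t\sqrt{\ell}\,dt<\infty$, without a rate. Pham and Nguyen [7] studied multilayer fluctuations. Glasgow and Bruna [8] obtained bounds uniform in time when $\int\sqrt\ell\,dt<\infty$, which reach the Monte Carlo scale at best. The lower bounds we know for nonlinear networks in this scaling concern specially chosen problems, such as rough targets [10] or unstable initial laws [9]. In linear random feature models with power-law spectra, contributions to the loss of order $1/n$ that decay as a power of $t$ have been computed [11, 12]. These are the closest precedent for our law. Here the features move and no spectrum is prescribed.

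**Method**—We use the linearized equations of [6]. We also use the observation, found in [6, 8], that the residual controls the negative curvature of the loss. Our norms are modeled on the leverage scores of kernel quadrature [13]. The main difficulty is that moving features might carry noise from slowly damped directions into rapidly damped ones. We rule out a gain in the exponent with an index argument: faster healing would dissipate too little energy to remove more than finitely many directions of noise.

**Key assumptions**—We consider one hidden layer, continuous time and the population loss. The units are infinitely differentiable with bounded derivatives, which includes sigmoids and Gaussian radial basis functions but excludes ReLU. The problem is fixed as $n$ and $t$ grow, so constants may depend on the dimension.

## 2 Particles and their mean-field limit

Let $\mu$ be a probability measure on $\Omega\subset\mathbb R^d$ and let $f\in L^2(\mu)$ be the target. For $z=(c,y)\in\mathbb R\times\mathbb R^N$ and $h\in L^2(\mu)$, write

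$$\varphi(y)=\varphi(\cdot,y),\qquad\Phi(z)=c\,\varphi(y),\qquad\Phi_h(z)=\langle h,\Phi(z)\rangle .$$

The network and its gradient descent (GD) dynamics are those of [1]:

$$f_n(t)=\frac1n\sum_{i=1}^n\Phi(Z_i(t)),\qquad\dot Z_i=-\nabla\Phi_{f_n(t)-f}(Z_i).\tag{1}$$

The initial values $z_i=Z_i(0)$ are independent with density $\rho$. The error $\|f_n(t)-f\|$ is nonincreasing. The following assumption is in force throughout.

**Assumption 2.1**

(a) *The kernel $\varphi$ is smooth in $y$, and each $\partial_y^\alpha\varphi$, $|\alpha|\ge0$, is bounded on $\Omega\times\mathbb R^N$.*

(b) *The space $L^2(\mu)$ is infinite-dimensional, and the functions $\varphi(y)$ span a dense subspace.*

(c) *The density $\rho$ is positive and $C^1$, with $|\nabla\log\rho(z)|\le Ce^{C|z|}$ and $\int e^{\lambda|z|}d\rho<\infty$ for every $\lambda$.*

The density condition in (b) is the discriminating property assumed in [1]. For example, Assumption 2.1 holds for tanh or sigmoid networks with biases and nondegenerate Gaussian initialization, if $\Omega$ is compact and $\mu$ has infinite support [14].

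The mean-field limit is described by a flow $X_t=(C_t,Y_t)$:

$$\dot X_t(z)=-\nabla\Phi_{r_t}(X_t(z)),\quad X_0(z)=z,\qquad f_0(t)=\int\Phi(X_t)\,d\rho,\qquad r_t=f_0(t)-f.\tag{2}$$

Let $\rho_t$ be the image of $\rho$ under $X_t$. Then $\dot r_t=-M_tr_t$, where $M_t$ is the symmetric operator defined by

$$\langle h,M_th\rangle=\int|\nabla\Phi_h|^2\,d\rho_t .$$

Picard iteration on the path $r$, using the moments in (c), gives a unique solution of (2). It is global because $\|r_t\|$ is nonincreasing. The potential acting on the particles is $U_t(y)=\langle r_t,\varphi(y)\rangle$.

**Definition 2.2** *The mean-field flow* settles *if $\|U_t\|_{C^3}\le a(t)$ for some nonincreasing integrable function $a:[0,\infty)\to[0,\infty)$.*

Since $\|U_t\|_{C^3}\le C\|r_t\|$, the flow settles whenever $\int_0^\infty\|r_t\|\,dt<\infty$. The decay conditions of [6, 8] therefore imply settling. A flow that settles keeps a positive density as $t\to\infty$, which is the situation envisaged in [1].

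## 3 Gradient descent

We state the results here and prove them in the supplementary material.

### 3.1 Asymptotic fluctuations

At fixed $t$, the variable $\sqrt n\,(f_n(t)-f_0(t))$ converges in law to a centered Gaussian $f_{1/2}(t)$. Let $V(t)=\mathbb E\|f_{1/2}(t)\|^2$.

**Proposition 3.1 (Exponent of self-healing)** *If the mean-field flow settles, then*

$$\limsup_{t\to\infty}\frac{\log V(t)}{\log t}=-1 .$$

An example in Sec. 5 shows that the upper limit cannot be replaced by a limit.

### 3.2 Error at finite width

**Proposition 3.2 (Error bounds for GD)** *Suppose that the mean-field flow settles. There are deterministic times $t_j\to\infty$ such that, for all $\gamma\in(0,1)$ and $\varepsilon>0$,*

$$\lim_{j\to\infty}\ \sup_{n:\;n^{1-\gamma}\ge t_j}\ \sup_{F\in L^2(\mu)}\ \mathbb P\left(\|f_n(t_j)-F\|\le\frac{n^{-\varepsilon}}{\sqrt{n\,t_j}}\right)=0 .\tag{3}$$

*In the other direction, with probability tending to one as $n\to\infty$,*

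$$\|f_n(t)-f\|\le\|r_{t/2}\|+\frac{n^{\varepsilon}}{\sqrt{n\,t}}\qquad\text{for all }0<t\le n^{1-\gamma}.\tag{4}$$

Taking $F=f$ in (3) bounds the error from below, and taking $F=f_0(t_j)$ bounds the fluctuation. Since $F$ is arbitrary, no deterministic finite-width correction can remove this error.

### 3.3 The time needed to beat Monte Carlo

The next lower bound makes no assumption on the mean-field flow.

**Proposition 3.3 (Healing time)** *Let $\xi\in(\frac12,1)$ and $\beta>0$. If*

$$\liminf_{n\to\infty}\ \inf_{m\ge n}\ \mathbb P\big(\|f_m(n^\beta)-f\|\le n^{-\xi}\big)>0,\tag{5}$$

*then $\beta\ge2\xi-1$. When the flow settles, this conclusion follows from (5) with $m=n$ alone.*

*Conversely, if $\|r_t\|$ decays faster than every power of $t$, the left side of (5) equals one for every $\beta>2\xi-1$.*

For every kernel, Sec. 5 provides problems to which the converse applies. In those problems the error exponents predicted in [1] are reached, but the time exponent tends to one as $\xi\to1$.

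## 4 Stochastic gradient descent

In [1], stochastic gradient descent (SGD) is modeled by

$$dZ_i=-\nabla\Phi_{f_n-f}(Z_i)\,dt+\sqrt\theta\,dB_i.\tag{6}$$

Here $\theta$ is the step size divided by the batch size. The continuous local martingale $(B_i)_{i\le n}$ has as its rate of quadratic variation the covariance, under $x\sim\mu$, of $\big((f_n-f)(x)\,\nabla\Phi(Z_i)(x)\big)_{i\le n}$.

**Proposition 4.1 (Lower bound for SGD)** *If the mean-field flow settles, then (3) holds for (6), with the same times $t_j$, uniformly over $0\le\theta\le n^{-1-\gamma}$.*

For $\theta\propto n^{-2\alpha}$, [1, Prop. 4.2] asserts error $o(n^{-\alpha})$ at all times much longer than $\log n$. This improves on the Monte Carlo exponent when $\alpha>\frac12$, which is the range that Proposition 4.1 covers. For $\frac12<\alpha\le1$, choose $0<\beta<2\alpha-1$, a small $\gamma$, and $n=\lceil t_j^{1/\beta}\rceil$. Then $n^\alpha\|f_n(t_j)-f\|\to\infty$ in probability in every problem that settles.

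## 5 Examples

**Solvable kernels on the circle** Let $\mu$ be uniform on the circle, let $f=0$, and let

$$\varphi(x,y)=\sum_{k\in\mathbb Z}s_ke^{ik(x-y)},\qquad s_k=s_{-k}>0 .$$

Take $c$ standard normal. Independently, let $y$ be the sum of a standard normal and an independent uniform variable on $[0,2\pi]$, so that $y$ is uniform modulo $2\pi$. Then $r_t=0$, and $M_t$ is the constant Fourier multiplier $\lambda_k=(1+k^2)s_k^2$. The linearized equation (S4) gives

$$V(t)=\sum_ks_k^2\,e^{-2\lambda_kt}.$$

Three choices of $s_k$ show that the qualifications in Proposition 3.1 are needed.

- For $s_k=e^{-|k|}$, we have $V(t)\asymp1/(t\log^2t)$. Subpolynomial factors therefore occur.
- For $s_k=\exp(-|k|!)$ and $t=\lambda_k^{-2}$ with $k$ large, we have $V(t)\le Ce^{-2\sqrt t}+Ct^{-(k+1)/2}$. The lower bound therefore cannot hold at all times.
- For $s_k=(1+|k|)^{-p}$ with $p\ge5$, the kernel has finitely many derivatives and $V(t)\asymp t^{-1-1/(2p-2)}$. The exact exponent $-1$ therefore depends on infinite smoothness.

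**Exponential mean-field convergence for any kernel** Take any kernel and any density $\rho_\infty$ satisfying Assumption 2.1, and put $f=\int\Phi\,d\rho_\infty$. The choice $\rho=\rho_\infty$ gives $r_t=0$, which already shows that Proposition 3.3 is sharp.

There are also examples in which the mean-field particles move. Let $M$ be the operator associated with $\rho_\infty$, with top eigenvalue $\lambda$ and unit eigenvector $h$. Given a continuous path with $\|r_t\|\le2\eta e^{-\lambda t}$, transport $\rho_\infty$ backward from $t=\infty$ along the field $-\nabla\Phi_{r_t}$. Call the resulting densities and operators $\rho_t[r]$ and $M_t[r]$. Grönwall's inequality and the exponential moments give

$$\|M_t[r]-M_t[r']\|\le C\int_t^\infty\|r_s-r'_s\|\,ds .$$

For small $\eta$, the map

$$r\ \mapsto\ \eta e^{-\lambda t}h+\int_t^\infty e^{(s-t)M}(M_s[r]-M)\,r_s\,ds$$

is therefore a contraction of this set of paths in the norm $\sup_te^{\lambda t}\|r_t\|$. Its fixed point is nonzero and satisfies $\dot r_t=-M_t[r]r_t$. The path $\int\Phi\,d\rho_t[r]-f$ has the same derivative and also tends to zero, so it equals $r_t$. Thus $r$ solves (2) for $\rho=\rho_0[r]$. This density satisfies (c) by the flow estimates of Sec. S1.

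## 6 Conclusions and outlook

For smooth networks whose mean-field flow settles, self-healing occurs with variance exponent exactly one. For any smooth network in our class, a guarantee of error $n^{-\xi}$ for all widths at least $n$ needs a time exponent of at least $2\xi-1$.

We have not excluded that a network of one particular width outruns a mean-field flow that does not settle. This is why (5) ranges over all $m\ge n$. Such behavior does occur for finite data and atomic initial laws [9]. Our results also leave open times beyond $n$, discrete time steps, and the optimal exponent for units of limited smoothness such as ReLU.

---

# Supplementary Material

The flow is assumed to settle in Secs. S1–S3, S5 and S6. Constants may depend on $\varphi,\mu,\rho,f$ and on fixed auxiliary parameters.

For quantities depending on a time $t$, we write $A\prec B$ if $A\le C_\varepsilon(1+t)^\varepsilon B$ for every $\varepsilon>0$. For quantities on an interval $[0,T]$, we use $T$ in place of $t$. A function of $(t,z)$ is *tame* if it is bounded by $Ce^{C|z|}$ uniformly in $t$.

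## S1 Estimates on the flow and the features

Since $a$ is nonincreasing and integrable,

$$\sup_t\,(1+t)a(t)<\infty,\qquad\int_0^\infty(1+t)a(t)^2\,dt<\infty .$$

We have $|\dot C_t|\le a(t)$ and $|\dot Y_t|\le C|C_t|a(t)$. Hence $X_t(z)$ converges as $t\to\infty$, the difference $C_t-c$ is bounded, and $1+|X_t(z)|\asymp1+|z|$ uniformly in $t$.

Set $H_t(z)=\nabla^2\Phi_{r_t}(X_t(z))$ and $D_t=\nabla X_t$. Then $\dot D_t=-H_tD_t$, and for some constant $b$,

$$|H_t(z)|\le b(1+|z|)a(t),\qquad|D_t(z)^{\pm1}|\le\exp\Big(b(1+|z|)\int_0^ta\Big).\tag{S1}$$

Differentiating once more in $z$ shows that, for $|\alpha|\le2$, the function $\partial^\alpha X_t$ is tame and $\partial^\alpha\dot X_t$ is bounded by $a(t)$ times a tame function. From

$$\log\rho_t(X_t(z))=\log\rho(z)-\log\det D_t(z),$$

we see that $\rho_t$ satisfies Assumption 2.1(c) uniformly in $t$. It is also bounded below on each ball, uniformly in $t$.

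The residual converges, and its limit is orthogonal to every $\varphi(y)$ because $U_t\to0$. Thus $r_t\to0$, and

$$\|r_t\|^2=\int\big(\Phi_{r_t}(X_t)-\Phi_{r_t}(X_\infty)\big)\,d\rho\le Ca(t).\tag{S2}$$

Define

$$W_t=\Big(M_t+\frac1{1+t}\Big)^{-1/2},\qquad w_t(z)=\max_{|\alpha|\le3}\|W_t\,\partial^\alpha\varphi(Y_t(z))\| .$$

Clearly $\|W_t\|\le\sqrt{1+t}$, so $w_t\le C\sqrt{1+t}$. Smoothness gives a much better bound on average.

**Lemma S1** *For every $\lambda\ge0$, $\int e^{\lambda|z|}w_t^2\,d\rho\prec1$.*

*Proof.* It suffices to bound $\int e^{\lambda|z|}\|W_t\partial^\alpha\varphi(y)\|^2\,d\rho_t$ for every $\lambda$ and $|\alpha|\le3$. Fix $\varepsilon>0$ and let $R=\varepsilon\log(1+t)$. The region $|z|>R$ contributes at most

$$C(1+t)e^{-R/\varepsilon}\int e^{(\lambda+1/\varepsilon)|z|}\,d\rho_t\le C .$$

Choose $C_1>0$ with $|\nabla\log\rho_t(z)|\le C_1e^{C_1|z|}$, and let $s=(1+t)^{-C_1\varepsilon}$. For $|z|\le R$, the density $\rho_t$ varies by a bounded factor on the ball $B$ of center $z$ and radius $s$.

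Let $\chi(c,y)=\langle h,\varphi(y)\rangle$. Choose an integer $p\ge4$ with $2pC_1\varepsilon\ge1$. On $B$, the function $\chi$ is within $Cs^p\|h\|$ of its Taylor polynomial at $z$ of degree $p-1$. Equivalence of norms on polynomials gives

$$|\partial^\alpha\chi(z)|^2\le Cs^{-6}\Big(s^{-N-1}\int_B\chi^2\,dz'+s^{2p}\|h\|^2\Big).$$

Since $\chi=\partial_c\Phi_h$, we have $\int\chi^2d\rho_t\le\langle h,M_th\rangle$. Also $s^{2p}\le1/(1+t)$. Taking the supremum over $\|W_t^{-1}h\|\le1$ yields

$$\|W_t\partial^\alpha\varphi(y)\|^2\le Cs^{-6}\big(s^{-N-1}\rho_t(z)^{-1}+1\big).$$

The integral of this bound against $e^{\lambda|z|}\rho_t$ over $|z|\le R$ is at most $C(1+t)^{C_2\varepsilon}$, with $C_2$ independent of $\varepsilon$. ∎

Write $\Psi_t=\Phi\circ X_t$. By the chain rule, for $|\alpha|\le2$,

$$\|W_t\partial^\alpha\Psi_t(z)\|\le Ce^{C|z|}w_t(z),\qquad\|W_t\partial^\alpha\dot\Psi_t(z)\|\le Ce^{C|z|}a(t)w_t(z).\tag{S3}$$

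## S2 Linear response: upper bound

Let $\mathcal X=L^2(\rho;\mathbb R^{1+N})$ and define $J_te=\int\nabla\Phi(X_t)\cdot e\,d\rho$. Then $J_t^*h=\nabla\Phi_h(X_t)$ and $M_t=J_tJ_t^*$. For a $C^1$ path $g$ in $L^2(\mu)$, consider

$$\Delta_t=g_t+J_te_t,\qquad\dot e_t=-J_t^*\Delta_t-H_te_t,\qquad e_0=0 .\tag{S4}$$

Here $e_t$ is the displacement of the particles and $\Delta_t$ is the change in the residual caused by the forcing $g$. The second equation is solved by

$$e_t(z)=-D_t(z)\int_0^tD_s(z)^{-1}\nabla\Phi_{\Delta_s}(X_s(z))\,ds .\tag{S5}$$

Substitution gives a Volterra equation for $\Delta$ with a bounded kernel. So (S4) has a unique solution, which depends linearly and continuously on $g$ in the uniform norm on bounded intervals. Set

$$[g]_T^2=\|g_0\|^2+\int_0^T\Big(\frac{\|W_tg_t\|^2}{1+t}+(1+t)\|W_t\dot g_t\|^2\Big)dt,$$

$$I_T^2=\int_0^T(1+t)\|W_t^{-1}\Delta_t\|^2\,dt\ \ge\ \int_0^T\|\Delta_t\|^2\,dt .$$

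**Lemma S2** *Uniformly in $g$,*

$$I_T+\sup_{t\le T}\sqrt{1+t}\,\|\Delta_t\|\prec[g]_T,\qquad\sup_{t\le T}|e_t(z)|\le\omega_T(z)\,I_T .$$

*The function $\omega_T$ does not depend on $g$. It satisfies $\omega_T\le Ce^{C|z|}\sqrt T$ and $\int e^{\lambda|z|}\omega_T^2\,d\rho\prec1$ for every $\lambda$.*

*Proof.* By (S5) and Cauchy–Schwarz, the bound on $e_t(z)$ holds with

$$\omega_T(z)=Ce^{C|z|}\Big(\int_0^T\frac{w_t(z)^2}{1+t}\,dt\Big)^{1/2}.$$

The properties of $\omega_T$ follow from Lemma S1 and from $w_t\le C\sqrt{1+t}$.

Next, (S4) gives

$$\frac{d}{dt}\|e_t\|^2=-2\|\Delta_t\|^2+2\langle g_t,\Delta_t\rangle-2\langle e_t,H_te_t\rangle .$$

We have $\int_0^T|\langle g_t,\Delta_t\rangle|\,dt\le[g]_TI_T$. Split the last term at $|z|=R=\varepsilon\log(1+T)$, using the pointwise bound on $e_t$ outside that ball:

$$|\langle e_t,H_te_t\rangle|\le b\,a(t)\Big((1+R)\|e_t\|^2+\frac{CI_T^2}{1+T}\Big).$$

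Grönwall's inequality costs a factor $\exp\big(2b(1+R)\int_0^\infty a\big)$. Since $\varepsilon$ is arbitrary,

$$\sup_{t\le T}\|e_t\|^2+\int_0^T\|\Delta_t\|^2\,dt\prec[g]_TI_T+\frac{I_T^2}{1+T}.\tag{S6}$$

Differentiating the first equation of (S4) gives $\dot\Delta_t=-M_t\Delta_t+q_t$, where $q_t=\dot g_t+\dot J_te_t-J_tH_te_t$. By Lemma S1,

$$\|W_t(q_t-\dot g_t)\|\le Ca(t)\int e^{C|z|}w_t|e_t|\,d\rho\prec a(t)\|e_t\| .$$

Since $\langle\Delta,M_t\Delta\rangle=\|W_t^{-1}\Delta\|^2-\|\Delta\|^2/(1+t)$, Young's inequality gives

$$\frac d{dt}\big((1+t)\|\Delta_t\|^2\big)\le3\|\Delta_t\|^2-(1+t)\|W_t^{-1}\Delta_t\|^2+(1+t)\|W_tq_t\|^2 .$$

Integrate, and use (S6) and $\int(1+t)a^2<\infty$:

$$I_T^2+\sup_{t\le T}(1+t)\|\Delta_t\|^2\prec[g]_T^2+[g]_TI_T+\frac{I_T^2}{1+T}.$$

For large $T$, the terms containing $I_T$ can be absorbed on the left, which proves the claim. For bounded $T$, we have $\sup_{t\le T}\|g_t\|\le C[g]_T$, and Grönwall's inequality for the Volterra equation suffices. ∎

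Let $\psi_t(z)$ and $e_t(\cdot\,;z)$ denote the solution of (S4) for the forcing

$$g^z_t=\Psi_t(z)-f_0(t).$$

This is the response to one particle started at $z$. By linearity, both functions have mean zero under $z\sim\rho$, and $\partial^\alpha\psi_t(z)$ is the response to $\partial_z^\alpha g^z$. For $|\alpha|\le2$, (S3) and Lemma S1 give

$$\int e^{\lambda|z|}[\partial_z^\alpha g^z]_T^2\,d\rho\prec1,\qquad[\partial^\alpha_zg^z]_T\le Ce^{C|z|}\sqrt{1+T}.\tag{S7}$$

Lemma S2 gives

$$\|W_t\partial^\alpha\psi_t(z)\|\le\sqrt{1+t}\,\|\partial^\alpha\psi_t(z)\|\prec[\partial_z^\alpha g^z]_t .\tag{S8}$$

## S3 Linear response: lower bound

Define

$$\nu(t)^2=\sup_{\|h\|=1}\int\langle h,W_t\psi_t(z)\rangle^2\,d\rho .$$

**Lemma S3** *For every $\delta>0$, $\limsup_{t\to\infty}t^\delta\nu(t)=\infty$.*

*Proof.* Suppose instead that $\nu(t)\le C(1+t)^{-\delta}$ for some $\delta\in(0,1]$.

*Step 1: the remaining dissipation is uniformly small.* Let $\chi=\langle h,W_t\psi_t\rangle$ with $\|h\|=1$. At fixed $t$, the function $\chi$ and its first two derivatives grow at most exponentially. We may therefore integrate by parts, and (S7)–(S8) give

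$$\int|\nabla\chi|^2d\rho=-\int\chi\,\big(\nabla\cdot\nabla\chi+\nabla\log\rho\cdot\nabla\chi\big)\,d\rho\prec\nu(t).$$

For $v\in\mathcal X$, put $A_tv=\int\nabla\Psi_t\cdot v\,d\rho$. Let $(\Delta,e)$ solve (S4) with $g_t=A_tv$. Then $[g]_T\prec\|v\|$ and $\Delta_t=\int\nabla\psi_t\cdot v\,d\rho$. The last display and Lemma S2 imply

$$\|W_t\Delta_t\|\prec(1+t)^{-\delta/2}\|v\|,\qquad\|\Delta_t\|\prec(1+t)^{-1/2}\|v\|,\qquad I_T\prec\|v\| .\tag{S9}$$

Since $\|\Delta_t\|^2\le\|W_t\Delta_t\|\,\|W_t^{-1}\Delta_t\|$, Cauchy–Schwarz gives $\int_T^{2T}\|\Delta_t\|^2dt\prec T^{-\delta/2}\|v\|^2$ for $T\ge1$. Summing over dyadic intervals, we obtain for $t_0\ge1$

$$\int_{t_0}^\infty t^{\delta/4}\|\Delta_t\|^2\,dt\le Ct_0^{-\delta/8}\|v\|^2 .\tag{S10}$$

*Step 2: the propagator has index zero.* Define $u_t=Q_tv=v+D_t^{-1}e_t$. By (S4) and (S5),

$$\Delta_t=A_tQ_tv,\qquad\dot u_t=-D_t^{-1}J_t^*\Delta_t .$$

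The operators $D_t^{-1}J_t^*:L^2(\mu)\to\mathcal X$ have tame kernels, so their Hilbert–Schmidt norms are uniformly bounded. The maps $v\mapsto\Delta_t$ are uniformly bounded by (S9). Hence $Q_t-\mathrm{Id}$ is compact and $\|Q_t\|\le C(1+t)$.

*Step 3: only finitely many directions contract strongly.* Put

$$R_t=\varepsilon\log(1+t),\qquad\kappa_t=\exp\Big(2b(1+R_t)\int_0^ta\Big),$$

with $\varepsilon>0$ small enough that $\kappa_t\le C(1+t)^{\delta/4}$. Define

$$E_t(z)=\begin{cases}\kappa_t\,|D_t(z)u_t(z)|^2,&|z|\le R_t,\\ |u_t(z)|^2,&|z|>R_t.\end{cases}$$

By (S1), $|u_t|^2\le E_t\le\kappa_t^2|u_t|^2$. In particular, the jump of $E_t(z)$ when $R_t$ reaches $|z|$ is nonnegative.

Inside the ball we have $\dot\kappa_t/\kappa_t\ge2|H_t(z)|$, and therefore

$$\dot E_t\ge-2\kappa_t\,(D_tu_t)\cdot J_t^*\Delta_t .$$

The integral of the right side against $\rho$ over all $z$ is $-2\kappa_t\|\Delta_t\|^2$. Outside the ball we have $\dot E_t=2u_t\cdot\dot u_t$ instead. By the exponential moments of $\rho$, the resulting correction is at most

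$$C\kappa_t\|\Delta_t\|\int_{|z|>R_t}e^{C|z|}|u_t|\,d\rho\le C\kappa_t\|\Delta_t\|\,\|u_t\|\,(1+t)^{-4}\le C(1+t)^{-2}\|v\|^2 .$$

Integrate in time and in $z$, and apply (S10). For all $t\ge t_0$,

$$\kappa_t^2\|Q_tv\|^2\ge\|Q_{t_0}v\|^2-C\big(t_0^{-\delta/8}+t_0^{-1}\big)\|v\|^2 .$$

Fix $t_0$ so that the subtracted term is at most $\|v\|^2/8$. Since $Q_{t_0}-\mathrm{Id}$ is compact, there is a closed subspace $\mathcal X_0$ of finite codimension $m$ on which $\|Q_{t_0}v\|\ge\|v\|/2$. Consequently,

$$\|Q_tv\|\ge\frac{\|v\|}{3\kappa_t}\qquad\text{for all }v\in\mathcal X_0,\ t\ge t_0 .\tag{S11}$$

The restriction of $Q_t$ to $\mathcal X_0$ is injective and is Fredholm of index $-m$. Hence $Q_t\mathcal X_0$ has codimension $m$ for every $t\ge t_0$.

*Step 4: the network detects more than $m$ directions.* By Assumption 2.1(b), there is an $(m+1)$-dimensional space $\mathcal G$ of continuous compactly supported functions on which $G\mapsto\int\varphi(y)G(z)\,dz$ is injective. For $G\in\mathcal G$, set

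$$u^G=D_t^{-1}\big((G/\rho_t)\circ X_t,\ 0\big),$$

where the first entry is the $c$-component. Then $A_tu^G=\int\varphi\,G\,dz$. The bounds of Sec. S1 give $\|u^G\|\le C\|G\|_\infty$ uniformly in $t$. The fields $u^G$ thus form a space of dimension $m+1$ on which $\|A_tu\|\ge c_0\|u\|$, with $c_0>0$ independent of $t$.

This space meets $Q_t\mathcal X_0$ in a nonzero vector $Q_tv$. For that $v$, (S11) gives

$$\|\Delta_t\|=\|A_tQ_tv\|\ge\frac{c_0}{3\kappa_t}\|v\|\ge C^{-1}(1+t)^{-1/4}\|v\| .$$

For large $t$, this contradicts the second bound in (S9). ∎

## S4 A comparison estimate for the particle system

This section does not assume settling. It treats (6), which includes (1) when $\theta=0$. Write $|v|_n^2=n^{-1}\sum_i|v_i|^2$.

Fix the initial data. Let $\hat z_i=(\hat c_i,\hat y_i)$ and $\hat r$ be deterministic $C^1$ paths on $[0,T]$, with $\hat z_i(0)=z_i$. Their defects as a solution of (1) are

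$$\zeta_t=\frac1n\sum_i\Phi(\hat z_i)-f-\hat r_t,\qquad d_i=\frac{d\hat z_i}{dt}+\nabla\Phi_{\hat r_t}(\hat z_i).$$

Put $v_i=Z_i-\hat z_i$ and $\eta_t=f_n(t)-f-\hat r_t$. Define

$$\Lambda=1+\max_{i,t}|\hat c_i(t)|,\qquad L=1+\int_0^T\|\langle\hat r_t,\varphi\rangle\|_{C^2}\,dt,$$

$$\mathcal E=\int_0^T\|\zeta_t\|^2dt+\Big(\int_0^T|d|_n\,dt\Big)^2+\theta\Lambda^2\int_0^T\|\hat r_t\|^2dt,\qquad S_t=|v(t)|_n^2+\int_0^t\|\eta_s\|^2ds .$$

**Lemma S4** *There is a constant $C$, depending only on $\varphi$, with the following property. If $C\theta\Lambda^2\le1$ and $0<s\le\Lambda^{-2}(1+T)^{-1}$, then*

$$\mathbb P\Big(\sup_{t\le T}S_t\ge s\Big)\le Ce^{C\Lambda L}\,\mathcal E/s .$$

*Explosion of (6) before time $T$ is included in this event.*

*Proof.* For $z'=(c',y')=z+v$ with $v=(v_c,v_y)$,

$$\Phi(z')-\Phi(z)-\nabla\Phi(z)\cdot v=c\big(\varphi(y')-\varphi(y)-\nabla\varphi(y)\cdot v_y\big)+v_c\big(\varphi(y')-\varphi(y)\big),$$

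$$\Phi(z')-\Phi(z)-\nabla\Phi(z')\cdot v=c\big(\varphi(y')-\varphi(y)-\nabla\varphi(y')\cdot v_y\big)-v_c\nabla\varphi(y')\cdot v_y.\tag{S12}$$

Both expressions have norm at most $C(1+|c|)|v|^2$. Pairing them with $h$ and subtracting also gives

$$|v\cdot(\nabla\Phi_h(z')-\nabla\Phi_h(z))|\le C(1+|c|)\,\|\langle h,\varphi\rangle\|_{C^2}|v|^2 .$$

Stop the process when $S_t$ first reaches $s$. The drift of $v_i$ is

$$-\nabla\Phi_{\eta}(Z_i)-\big(\nabla\Phi_{\hat r}(Z_i)-\nabla\Phi_{\hat r}(\hat z_i)\big)-d_i .$$

By (S12), $n^{-1}\sum_i\nabla\Phi(Z_i)\cdot v_i=\eta-\zeta+O(\Lambda|v|_n^2)$. Since $|v|_n\le1$ before stopping, the Itô correction to $|v|_n^2$ is at most $C\theta\Lambda^2(\|\eta\|^2+\|\hat r\|^2)$. For small $\theta\Lambda^2$, the drift of $|v|_n^2$ is therefore at most

$$-\tfrac12\|\eta\|^2+2\|\zeta\|^2+C\Lambda^2|v|_n^4+C\Lambda\|\langle\hat r,\varphi\rangle\|_{C^2}|v|_n^2+2|v|_n|d|_n+C\theta\Lambda^2\|\hat r\|^2 .$$

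Before stopping, $\Lambda^2|v|_n^4\le|v|_n^2/(1+T)$. If $\vartheta=\int_0^T|d|_n\,dt$ is nonzero, we also use $2|v|_n|d|_n\le|d|_n(|v|_n^2/\vartheta+\vartheta)$.

The drift is thus at most $-\frac12\|\eta\|^2+k_t|v|_n^2+p_t$, for deterministic functions with $\int_0^Tk\le C\Lambda L$ and $\int_0^Tp\le C\mathcal E$. Grönwall's inequality bounds the expectation of the stopped value of $S_T$ by $Ce^{C\Lambda L}\mathcal E$. Markov's inequality finishes the proof. ∎

The exponential moments of $\rho$ imply that $\max_{i\le n}|z_i|=o(\log n)$ in probability. For fixed $T$ and $\theta=0$, apply the lemma with $\hat z_i=X_t(z_i)$, $\hat r=r$ and $s=n^{-1/2}$. Here $d=0$, $\mathbb E\mathcal E=O(1/n)$ and $\Lambda=o(\log n)$. Since $\|\Phi(z+v)-\Phi(z)\|\le C(1+|c|)|v|$, we recover the law of large numbers:

$$f_n(T)\to f_0(T)\quad\text{in probability, for each fixed }T.\tag{S13}$$

## S5 Linearization up to time $n^{1-\gamma}$

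Let $T=n^{1-\gamma}$ and $0\le\theta\le n^{-1-\gamma}$. We write $A\prec_nB$ if $\mathbb P(A>n^\varepsilon B)\to0$ for every $\varepsilon>0$, uniformly in $\theta$ and in any deterministic time $t\le T$ that appears. In particular, $\max_ie^{C|z_i|}\prec_n1$.

**Lemma S5** *Let $\Delta_t=n^{-1}\sum_j\psi_t(z_j)$. Then*

$$\int_0^T\|f_n(t)-f_0(t)\|^2\,dt\prec_nn^{-1},\qquad\big\|W_t\big(f_n(t)-f_0(t)-\Delta_t\big)\big\|\prec_nn^{-(1+\gamma)/2}.$$

*Proof.* The pair formed by $\Delta_t$ and $e_t=n^{-1}\sum_je_t(\cdot\,;z_j)$ solves (S4) for $g=n^{-1}\sum_jg^{z_j}$. The $g^{z_j}$ are independent and centered, and $[\cdot]_T$ is a Hilbert norm. So (S7) gives $\mathbb E[g]_T^2\prec1/n$.

Write $e_i=e_t(z_i)$. Lemma S2 and Markov's inequality yield

$$I_T+\sup_{t\le T}|e|_n\prec_nn^{-1/2},\qquad\sup_{t\le T}\max_i|e_i|+\int_0^T\|\Delta_t\|\,dt\prec_n\sqrt{T/n}=n^{-\gamma/2}.\tag{S14}$$

We apply Lemma S4, conditionally on the initial data, with

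$$\bar z_i=X_t(z_i),\qquad\hat z_i=\bar z_i+e_i,\qquad\hat r=r+\Delta .$$

By (S14), $\Lambda=o(\log n)$ in probability. By (S2) and (S14), with probability tending to one, $\max_{i,t}|e_i|\le1$ and both $L$ and $\int_0^T\|\hat r\|^2$ are bounded by a constant. It remains to estimate the two defects.

Taylor's formula gives $|d_i|\le C\Lambda\big(a(t)|e_i|^2+\|\Delta_t\|\,|e_i|\big)$. By (S14),

$$\int_0^T|d|_n\,dt\prec_nn^{-(1+\gamma)/2}.$$

For the other defect, (S4) gives

$$\zeta_t=\frac1n\sum_i\big(\Phi(\hat z_i)-\Phi(\bar z_i)-\nabla\Phi(\bar z_i)\cdot e_i\big)+\frac1{n^2}\sum_{i,j}K_t(z_i,z_j),$$

where

$$K_t(z,z')=\nabla\Phi(X_t(z))\cdot e_t(z;z')-J_te_t(\cdot\,;z').$$

The first term is at most $C\Lambda\sup_t|e|_n^2\prec_n1/n$. The kernel $K_t$ is centered in each argument, and Lemma S2 gives

$$\sup_{t\le T}\|K_t(z,z')\|\prec\big(1+(1+|z|)\omega_T(z)\big)\,[g^{z'}]_T .$$

Both factors have $L^2(\rho)$ norm $\prec1$. Since $K_t$ is centered in each argument, the part of the second term with $i\ne j$ has second moment $\prec n^{-2}$ at every time. By Cauchy–Schwarz, the part with $i=j$ is bounded, uniformly in time, by a variable of mean $\prec n^{-1}$. Therefore

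$$\|\zeta_t\|\prec_nn^{-1},\qquad\int_0^T\|\zeta_t\|^2\,dt\prec_nTn^{-2}=n^{-1-\gamma}.$$

It follows that $\mathcal E\prec_nn^{-1-\gamma}$. Lemma S4, with $s=n^{-1-\gamma+\varepsilon}$ for small $\varepsilon$, gives

$$\sup_{t\le T}|v|_n^2+\int_0^T\|f_n(t)-f_0(t)-\Delta_t\|^2\,dt\prec_nn^{-1-\gamma}.$$

Together with $\int_0^T\|\Delta_t\|^2dt\le I_T^2$, this proves the first assertion.

For the second, expand both $\Phi(Z_i)$ and $\Phi(\hat z_i)$ around $\bar z_i$:

$$f_n(t)-f_0(t)-\Delta_t=\frac1n\sum_i\nabla\Phi(\bar z_i)\cdot v_i+\zeta_t+O\big(\Lambda(|v|_n^2+|e|_n^2)\big).$$

After applying $W_t$, the first term has norm at most

$$C\Lambda\Big(\frac1n\sum_iw_t(z_i)^2\Big)^{1/2}|v|_n\prec_nn^{-(1+\gamma)/2},$$

by Lemma S1. The other terms contribute $\prec_n\sqrt{1+T}/n$, which is of the same order. ∎

## S6 Fluctuations and error

*Proof of Proposition 3.1.* At fixed $t$, Lemma S5 and the central limit theorem in Hilbert space identify $f_{1/2}(t)$ as the centered Gaussian with the covariance of $\psi_t(z)$, $z\sim\rho$. Thus $V(t)=\int\|\psi_t\|^2d\rho$. By (S7) and (S8),

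$$\frac{\nu(t)^2}{1+t}\le V(t)\prec\frac1{1+t}.$$

Lemma S3 completes the proof. ∎

*Proof of Propositions 3.2 and 4.1.* By Lemma S3, there are times $t_j\to\infty$, $t_j\ge1$, and unit vectors $h_j$ such that $\chi_j=\langle h_j,W_{t_j}\psi_{t_j}\rangle$ has standard deviation $\sigma_j\ge t_j^{-1/j}$ under $\rho$. By (S8) and both bounds in (S7),

$$\int|\chi_j|^3\,d\rho\prec\sqrt{t_j}.$$

Let $n^{1-\gamma}\ge t_j$. By the Berry–Esseen theorem, the distribution function of $n^{-1/2}\sum_i\chi_j(z_i)$ differs from that of $N(0,\sigma_j^2)$ by at most

$$\frac{C\int|\chi_j|^3d\rho}{\sigma_j^3\sqrt n}\le Cn^{-\gamma/4+3/j}.$$

It suffices to prove (3) for $\varepsilon<\gamma/2$. Since $\|W_{t_j}\|\le\sqrt{2t_j}$, the event in (3) implies

$$\sqrt n\,\big|\langle h_j,W_{t_j}(f_n(t_j)-F)\rangle\big|\le2n^{-\varepsilon}.$$

By Lemma S5, outside an event that does not depend on $F$ and has vanishing probability, it follows that

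$$\Big|\frac1{\sqrt n}\sum_i\chi_j(z_i)+\sqrt n\,\langle h_j,W_{t_j}(f_0(t_j)-F)\rangle\Big|\le3n^{-\varepsilon}.$$

The second term on the left is deterministic. The probability of this inequality is therefore at most

$$Cn^{-\varepsilon+1/j}+Cn^{-\gamma/4+3/j}.$$

As $j\to\infty$, this tends to zero uniformly over the permitted $n$, $F$ and $\theta$. This proves (3) for both dynamics.

For GD, both $\|f_n(t)-f\|$ and $\|r_t\|$ are nonincreasing. Hence, for $0<t\le T=n^{1-\gamma}$,

$$\|f_n(t)-f\|\le\Big(\frac2t\int_{t/2}^t\|f_n(s)-f\|^2ds\Big)^{1/2}\le\|r_{t/2}\|+\Big(\frac2t\int_0^T\|f_n(s)-f_0(s)\|^2ds\Big)^{1/2}.$$

Lemma S5 now gives (4). ∎

## S7 Healing time

*Proof of Proposition 3.3.* Suppose that (5) holds with $\beta<2\xi-1$. Since $\xi<1$, we have $\beta<\xi$.

Let $m\to\infty$ in (5) and use (S13). This gives $\|r_{n^\beta}\|\le n^{-\xi}$ for all large $n$. By monotonicity, $\|r_t\|\le C(1+t)^{-\xi/\beta}$, which is integrable. So the flow settles. This is the only step that uses widths $m>n$.

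Choose $0<\gamma<1-\beta$ and $0<\varepsilon<\xi-(1+\beta)/2$. Take the times $t_j$ of Proposition 3.2, and let $n=\lfloor t_j^{1/\beta}\rfloor$. For large $j$,

$$n^\beta\le t_j\le n^{1-\gamma},\qquad n^{-\xi}\le n^{-\varepsilon}(nt_j)^{-1/2}.$$

By (5) and monotonicity of the error, the event $\|f_n(t_j)-f\|\le n^{-\xi}$ has probability bounded away from zero. This contradicts (3).

For the converse, monotonicity allows us to assume $2\xi-1<\beta<1$. The flow settles, so we may apply (4) at width $m\ge n$, with $\gamma=1-\beta$ and $0<\varepsilon<(1+\beta)/2-\xi$. With probability tending to one, uniformly in $m\ge n$,

$$\|f_m(n^\beta)-f\|\le\|r_{n^\beta/2}\|+m^{\varepsilon-1/2}n^{-\beta/2}\le n^{-\xi}.$$

This completes the proof. ∎
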